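# A dimension reduction that takes the LASSO to the statistical resolution limit for uncorrelated sources

Claude

*Autonomous unpublished manuscript*

## Abstract

The LASSO estimates Directions Of Arrival (DOAs) by convex programming. In its usual form it cannot separate sources closer than a fixed fraction of a beamwidth, however many snapshots are taken. We show that for uncorrelated sources this limit comes from the weights given to the singular vectors in the dimension reduction. Among all powers of the singular values, only the square removes it.

We then analyze a gridless LASSO built on this reduction. It needs neither the number of sources, nor the noise level, nor a preliminary estimate. We assume a fixed uniform linear array, fewer uncorrelated Gaussian sources than sensors, white Gaussian noise, bounded signal to noise ratio, and $T\to\infty$ snapshots. The sources may merge or fade as $T$ grows. The regularization parameter is $\kappa/\sqrt T$, where $\kappa\to\infty$ as slowly as we please.

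If the standard deviations given by the stochastic Cramér–Rao bound are $o(\kappa^{-3})$, the LASSO returns the exact number of sources with probability tending to one. If they are also small relative to the separations, each direction estimate is asymptotically normal and attains the bound. Apart from the factor $\kappa^3$, both conditions are necessary for any estimator. For fixed sources, the exact count and the attainment of the bound extend to general unambiguous arrays. For certain arbitrarily weak source correlations, no weighting of the singular vectors removes the resolution limit.

**Keywords:** DOA, LASSO, Dimension reduction, Regularization, Resolution, Cramér–Rao bound.

## 1 INTRODUCTION

The LASSO was brought to DOA estimation as a convex substitute for Maximum Likelihood (ML), together with a dimension reduction based on the Singular Value Decomposition (SVD) (Malioutov *et al.* 2005). Panahi (2010) studied its consistency and the choice of its regularization parameter. He found a resolution limit that subspace methods do not have, and asked about the bias caused by the dimension reduction and the performance with stochastic waveforms. The bias persists without a grid (Steffens *et al.* 2018). The underlying question is whether the LASSO can be tuned to count the sources and to locate them as accurately as ML.

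For $m$ sensors, the known guarantees for general waveforms need a separation of order $1/m$. This is so for one snapshot (Candès and Fernandez-Granda 2014, Fernandez-Granda 2016) and for many (Yang and Xie 2016, Yang *et al.* 2019), and such a condition cannot be dropped (Ferreira Da Costa and Dai 2018). For separated sources, Li and Tang (2020) obtain the exact number, with errors within a logarithmic factor of the Cramér–Rao Bound (CRB). For $n$ positive spikes merging at scale $\Delta$, Denoyelle *et al.* (2017) prove stable support recovery at noise level $\Delta^{2n-1}$, under a nondegeneracy condition.

Fitting a sparse model to the covariance matrix is not new. Yin and Chen (2011) apply a group penalty to its columns, and theirs is the closest earlier estimator to ours. SPICE (Stoica *et al.* 2011) has a similar interpretation (Yang *et al.* 2018). Our data fitting term is an untruncated form of weighted subspace fitting (Viberg and Ottersten 1991). That nonconvex method attains the CRB for fixed sources whose number is known (Ottersten *et al.* 1992).

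In this work we answer the question for uncorrelated Gaussian sources, a fixed array, bounded Signal to Noise Ratio (SNR) and many snapshots. Theorem 1 identifies the required reduction. The main result, Theorem 3, shows that on a Uniform Linear Array (ULA) one convex program then finds the number of sources and attains the stochastic CRB, with the exact constant. This holds along every sequence of source configurations for which the bound is small in the sense stated in the abstract. To our knowledge, efficiency in this whole range has not been proved before for any estimator. Theorem 4 treats fixed sources on other arrays, and Theorem 5 gives lower bounds for all estimators.

## 2 NOTATION

| Symbol | Meaning |
|---|---|
| $m,\ n,\ T$ | numbers of sensors, sources and snapshots |
| $a(\phi)$ | unit steering vector at electrical angle $\phi$ |
| $a_k,\ a_k'$ | $a$ and its derivative at the source angle $\phi_k$ |
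| $\Pi,\ \Pi^\perp$ | projections onto the span of $a_1,\dots,a_n$ and its complement |
| $\Delta_k$ | distance on the circle from $\phi_k$ to the nearest other source ($1$ if $n=1$) |
| $\beta_k^2$ | CRB for $\phi_k$ |
| $M$ | upper bound on the SNR |
| $\lambda$ | regularization parameter |

The norm $\|\cdot\|$ is the Euclidean norm of the entries of a vector or matrix, or of the coefficients of a trigonometric polynomial. We write $\langle F,F'\rangle=\operatorname{Re}\operatorname{tr}F^HF'$. Positive constants $c,C$, and those hidden in $\asymp$, depend only on $m$ and $M$. In particular they do not depend on the source directions.

## 3 MODELING

In this section we state the model and describe the directions by a polynomial. This description remains regular when sources merge, and it gives the size of the CRB in every configuration.

### 3.1 Data Model

With the phase reference at the center of the ULA,

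$$a(\phi)=m^{-1/2}\big(e^{i\nu\phi}\big)_\nu,\qquad \nu=-\tfrac{m-1}2,\ -\tfrac{m-3}2,\ \dots,\ \tfrac{m-1}2 .$$

Angles are taken modulo $2\pi$, which affects only the sign of $a$. Any $m$ steering vectors at distinct angles are linearly independent.

A *scene* consists of distinct angles $\phi_1,\dots,\phi_n$ with $1\le n\le m-1$, powers $p_k>0$, and a noise variance $\sigma^2$ with $\sum_kp_k\le M\sigma^2$. The snapshots $x(1),\dots,x(T)$ are independent, centered, circular Gaussian vectors with covariance

$$R=R_0+\sigma^2I,\qquad R_0=\sum_{k=1}^np_ka_ka_k^H .$$

We denote the smallest nonzero eigenvalue of $R_0$ by $r$, and put $\hat R=T^{-1}\sum_tx(t)x(t)^H$. Our statements about noisy data are invariant under scaling, so we take $\sigma=1$ in their proofs.

### 3.2 Polynomial Description of the Directions

We use a real form of the parametrization of Bresler and Macovski (1986). Let $\mathcal T_q$ be the span of $e^{i\nu\phi}$ for $\nu=-\frac{q-1}2,\dots,\frac{q-1}2$. Then $\mathcal T_q\mathcal T_{q'}\subset\mathcal T_{q+q'-1}$. An element of $\mathcal T_q$ vanishing at $\psi$ equals $\sin\frac{\phi-\psi}2$ times an element of $\mathcal T_{q-1}$. A product of nonzero elements is nonzero, so compactness gives, for $q,q'\le2m$,

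$$\|uv\|\asymp\|u\|\,\|v\|\qquad(u\in\mathcal T_q,\ v\in\mathcal T_{q'}).\tag{3.1}$$

The *node function* of the angles is

$$b(\phi)=\prod_{k=1}^n\sin\frac{\phi-\phi_k}2\ \in\mathcal T_{n+1}.$$

Its extreme coefficients have modulus $2^{-n}$, so $\|b\|\asymp1$. Let $b_k$ be the product without its $k$th factor, and put $d_k=|b_k(\phi_k)|=2|b'(\phi_k)|$.

Let $\tilde a$ be the steering vector of a ULA with $m-n$ sensors. For real $\eta\in\mathcal T_{n+1}$, define the $m\times(m-n)$ matrix $B(\eta)$ by

$$a(\phi)^HB(\eta)=\eta(\phi)\,\tilde a(\phi)^H .\tag{3.2}$$

Put $B=B(b)$ and $G=B^HB$. By (3.1), the eigenvalues of $G$ are $\asymp1$, even if some angles coincide. Since $B^Ha_k=0$ for all $k$,

$$\Pi^\perp=BG^{-1}B^H,\qquad a^H\Pi^\perp a=b^2\,\tilde a^HG^{-1}\tilde a .\tag{3.3}$$

A displacement $\xi\in\mathbb R^n$ of the angles changes $b$ to first order by

$$\eta_\xi(\phi)=-b(\phi)\sum_k\frac{\xi_k}2\cot\frac{\phi-\phi_k}2,\qquad \eta_\xi(\phi_k)=-\xi_kb'(\phi_k).$$

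By counting dimensions, every real element of $\mathcal T_{n+1}$ has a unique expression $\gamma b+\eta_\xi$ with $\gamma\in\mathbb R$.

**Lemma 1.** *Let $\vartheta>0$ be sufficiently small, depending only on $m$. Suppose that $|\gamma-1|\le\vartheta$ and $|\xi_k|\le\vartheta\Delta_k$ for all $k$. Then the zeros of $\gamma b+\eta_\xi$ are $n$ distinct points of the form $\phi_k+\xi_k(1+O(\vartheta))$.*

*Proof.* If $\xi_k=0$, then $\phi_k$ is a zero. Otherwise let $y=\phi-\phi_k$ run between $\xi_k/2$ and $2\xi_k$. For $l\ne k$, the distance from $\phi$ to $\phi_l$ is at least $\Delta_l/2$. Hence

$$(\gamma b+\eta_\xi)/b=1-\xi_k/y+O(\vartheta).$$

This changes sign on the interval, at a point where $\xi_k/y=1+O(\vartheta)$. The $n$ zeros obtained are distinct, and a nonzero element of $\mathcal T_{n+1}$ has no more. □

### 3.3 The Cramér–Rao Bound

The stochastic CRB (Stoica and Nehorai 1990) is

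$$\beta_k^2=\frac{(J^{-1})_{kk}}{2T},\qquad J_{kl}=\frac{p_kp_l}{\sigma^2}\operatorname{Re}\big[(a_k'^H\Pi^\perp a_l')(a_l^HR^{-1}a_k)\big].\tag{3.4}$$

This is the usual bound, in which the whole source covariance is unknown. Stochastic ML attains it for a fixed scene. Imposing a diagonal source covariance can lower the bound (Jansson *et al.* 1999), but Theorem 5 shows that the gain in accuracy is at most a constant factor.

We rewrite (3.4), with $\sigma=1$. Differentiating (3.2) gives $B^Ha_k'=b'(\phi_k)\tilde a(\phi_k)$. Hence

$$L_\xi:=-\sum_k\xi_kp_kB^Ha_k'a_k^H=\sum_kp_k\eta_\xi(\phi_k)\,\tilde a(\phi_k)a_k^H=B(\eta_\xi)^HR_0 .\tag{3.5}$$

Introduce the inner product $\langle F,F'\rangle_*=\operatorname{Re}\operatorname{tr}(F^HG^{-1}F'R^{-1})$. Then $\|F\|_*\asymp\|F\|$, and (3.3) gives

$$\langle L_\zeta,L_\xi\rangle_*=\zeta^{\mathsf T}J\xi .\tag{3.6}$$

Up to a constant factor, the entries of $\tilde aa^H$ are exactly the exponentials spanning $\mathcal T_{2m-n-1}$. Therefore

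$$\|L_\xi\|\asymp\max\Big\{\Big|\sum_kp_k\eta_\xi(\phi_k)e(\phi_k)\Big|:\ e\in\mathcal T_{2m-n-1},\ \|e\|\le1\Big\}.\tag{3.7}$$

**Lemma 2.** *Put $\rho_k=p_kd_k^2/\sigma^2$. For every scene,*

$$\beta_k\asymp\frac1{\sqrt T\rho_k},\qquad \frac r{\sigma^2}\asymp\min_k\rho_k\asymp\frac1{\sqrt T\max_k\beta_k}.$$

*Proof.* Test (3.7) with $b_k\cos\frac{\phi-\phi_k}2\in\mathcal T_{n+1}\subset\mathcal T_{2m-n-1}$. This gives $\|L_\xi\|\ge c\rho_k|\xi_k|$. In particular $J$ is positive definite.

For the reverse bound, multiply $e\in\mathcal T_{2m-n-1}$ by $e^{i(2m-n-2)\phi/2}$ to obtain a polynomial in $z=e^{i\phi}$. Its divided difference at the points $e^{i\phi_l}$ has the form $\sum_l\omega_le(\phi_l)$, with $|\omega_l|=2^{1-n}/d_l$. This functional has norm at most $C$, because divided differences of monomials are complete symmetric polynomials in points of modulus one.

The space is closed under conjugation, so the weights $\operatorname{Re}\omega_l$ and $\operatorname{Im}\omega_l$ also define functionals of norm at most $C$. One of them has $k$th weight of modulus at least $c/d_k$. Choose $\xi$ so that the numbers $p_l\eta_\xi(\phi_l)$ are these weights. Then $\|L_\xi\|\le C$ and $|\xi_k|\ge c/\rho_k$. Since $(J^{-1})_{kk}=\max_\xi\xi_k^2/\|L_\xi\|_*^2$, the first claim follows.

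Next, let $v_k$ be the shortest vector with $a_l^Hv_k=\delta_{lk}$ for all $l$. The pseudoinverse of $R_0$ is $\sum_kv_kv_k^H/p_k$, so $1/r\asymp\sum_k\|v_k\|^2/p_k$. The admissible functions $a(\phi)^Hv$ are the products $b_kq$ with $q\in\mathcal T_{m-n+1}$ and $q(\phi_k)=1/b_k(\phi_k)$. By (3.1), $\|v_k\|\asymp1/d_k$. □

## 4 SPARSE MODELING

We now define the LASSO and examine how the dimension reduction affects it in the noiseless case. The outcome dictates the estimator used in the rest of the paper.

### 4.1 The LASSO Without a Grid

For a matrix $Z$ with $m$ rows, let

$$\|Z\|_{\mathcal A}=\min\Big\{\sum_k\|s_k\|:\ Z=\sum_ka(\psi_k)s_k\Big\}.$$

The sums are finite, the *directions* $\psi_k$ are distinct, and the $s_k$ are nonzero row vectors. This is the group penalty on an infinitely fine grid. It is a norm, and it has a semidefinite representation (Yang and Xie 2016). The unit ball of its dual norm is

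$$\mathcal C=\{V:\ \|a(\phi)^HV\|\le1\text{ for all }\phi\}.$$

Suppose that $V\in\mathcal C$ and $\langle V,Z\rangle=\|Z\|_{\mathcal A}$. By the equality case of the Cauchy–Schwarz inequality, every minimal representation of $Z$ then satisfies

$$a(\psi_k)^HV=s_k/\|s_k\| .\tag{4.1}$$

### 4.2 SVD Based Dimension Reduction

Let $(\ell_l,u_l)$ be the eigenpairs of $\hat R$. The numbers $\sqrt{\ell_l}$ are the normalized singular values of the data, and each $u_l$ with $\ell_l>0$ is a linear combination of snapshots. A *reduction* replaces the snapshots by the vectors $f(\ell_l)u_l$. Here $f\ge0$ is continuous on $(0,\infty)$ and $f(0)=0$. The standard choice is $f(\ell)=\sqrt\ell$.

Unitary mixing of the columns does not affect the LASSO. With no noise and infinitely many snapshots, we may therefore take the reduced data to be $Y=f(R_0)$.

**Definition 1.** Data $Y=\sum_ka_ks_k$ *resolve* the sources if every $s_k\ne0$ and $\sum_k\|s_k\|=\|Y\|_{\mathcal A}$.

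The next lemma follows the use of Bernstein type inequalities by Duval and Peyré (2015) and Tang (2015).

**Lemma 3.** *Suppose that $Y$ resolves the sources. Then the angle $\theta$ between $s_k$ and $s_l$, in the real inner product, is at most $(m-1)|\phi_k-\phi_l|/2$.*

*Proof.* Assume $\theta>0$. By duality some $V\in\mathcal C$ satisfies (4.1). Let $e$ be the unit vector along $s_k/\|s_k\|-s_l/\|s_l\|$, and put $q(\phi)=\operatorname{Re}a(\phi)^HVe^H$. Then $q\in\mathcal T_m$ is real, $|q|\le1$, and $q(\phi_k)=-q(\phi_l)=\sin(\theta/2)$. The Bernstein–Szegő inequality states that $|q'|\le\frac{m-1}2\sqrt{1-q^2}$. Thus $\arcsin q$ has Lipschitz constant at most $(m-1)/2$, which is the claim. □

**Theorem 1.** *Let $m\ge4$, and consider noiseless data with arbitrary source powers.*

*(a) The reduction $f(\ell)=\ell$ resolves any $n\le m-1$ uncorrelated sources, and the minimal representation is unique.*

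*(b) The standard reduction never resolves two uncorrelated sources closer than $\pi/(m-1)$.*

*(c) If $f$ resolves every set of at most three uncorrelated sources, then $f(\ell)/\ell$ lies between two positive constants. In particular, the square is the only power of the singular values with this property.*

*(d) Let two sources of unit power have correlation coefficient $i\tau$, where $0<\tau<1$, and separation less than $4\arctan(\tau)/(m-1)$. Then no weighting of the two singular vectors resolves them.*

*Proof.* (a) Here $s_k=p_ka_k^H$. We have $\Pi\in\mathcal C$ and $\langle\Pi,R_0\rangle=\sum_kp_k$, so this representation is minimal. Also $\|a^H\Pi\|=1$ only at the sources. Uniqueness follows from (4.1) and linear independence.

(b) Here $YY^H=R_0$, so $s_1$ and $s_2$ are orthogonal. Apply Lemma 3.

(c) Put $w(\ell)=f(\ell)/\ell$. Then $s_k=p_ka_k^Hw(R_0)$, with $w$ applied on the range of $R_0$. The case of one source shows that $w>0$.

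Take two sources of power $p$ at distance $\delta<\pi/(m-1)$. Then $0<a_1^Ha_2<1$, so there are orthonormal $e_1,e_2$ with

$$a_{1,2}=e_1\cos\chi\pm e_2\sin\chi,\qquad 0<\chi<\pi/4,\quad\chi\asymp\delta .\tag{4.2}$$

The eigenvalues are $x=2p\cos^2\chi$ and $y=2p\sin^2\chi$, and Lemma 3 gives

$$\frac{w(y)}{w(x)}\tan\chi\le\tan\frac{(m-1)\delta}4 .$$

Varying $p$ and $\delta$, we obtain

$$w(y)\le Cw(x)\quad\text{whenever }0<y<cx .\tag{4.3}$$

Now fix $x>y>0$. Place power $x$ at $0$ and power $y/2$ at each of $2\pi/m\pm\delta$, and let $\delta\to0$. The vectors $a(0)$ and $a(2\pi/m)$ are orthogonal, and $R_0$ is a smooth even function of $\delta$. Hence its two leading eigenpairs are within $O(\delta^2)$ of $(x,a(0))$ and $(y,a(2\pi/m))$. The third eigenvalue tends to zero, and $w$ is bounded there by (4.3).

The rows $a(2\pi/m\pm\delta)^Hw(R_0)$ therefore have norms tending to $w(y)$. Their components along the first eigenvector are $\pm w(x)h\delta(1+o(1))$, where $h=a'(2\pi/m)^Ha(0)$. This number is nonzero, being the slope of the Dirichlet kernel at a simple zero. A chord is no longer than its arc, so Lemma 3 gives

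$$|h|\,w(x)/w(y)\le(m-1)/2 .$$

For arbitrary $x,x'>0$ and small enough $y$, this and (4.3) yield $w(x)\le Cw(y)\le C^2w(x')$.

(d) Use (4.2), and put $y_l=e_l^HY$. In the basis $e_1,e_2$, the matrix $R_0$ has diagonal entries $2\cos^2\chi$ and $2\sin^2\chi$, and off-diagonal entries $\mp i\tau\sin2\chi$. The matrix $YY^H$ commutes with it, and so equals $\alpha_0I+\alpha R_0$ on this plane, with real coefficients.

Now $y_1=(s_1+s_2)\cos\chi$ and $y_2=(s_1-s_2)\sin\chi$. Since $y_1y_2^H$ is purely imaginary, $\|s_1\|=\|s_2\|$. If the sources were resolved, Lemma 3 would give

$$v:=\|s_1-s_2\|/\|s_1+s_2\|<\tau .$$

Scale so that $\|s_1+s_2\|=1$. The diagonal entries of $YY^H$ give

$$2\alpha\cos2\chi=\cos^2\chi-v^2\sin^2\chi\ge\cos2\chi>0,$$

so $2\alpha\ge1$. The inequality $|y_1y_2^H|\le\|y_1\|\|y_2\|$ then gives $v\ge2\alpha\tau\ge\tau$, a contradiction. □

### 4.3 The Estimator and Its Regularization Parameter

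Theorem 1 tells us to square the singular values. Let $T\ge m$, let $\hat\sigma^2$ be the smallest eigenvalue of $\hat R$, and put $Y=\hat R-\hat\sigma^2I$. We solve the convex problem

$$\min_Z\ \tfrac12\big\|(Y-Z)\hat R^{-1/2}\big\|^2+\lambda\|Z\|_{\mathcal A}.\tag{4.4}$$

A *solution* is a minimal representation of the minimizer $Z$. Its directions are the DOA estimates, with no thresholding or refitting.

In the SVD basis, (4.4) is the LASSO for the combined snapshots $(\ell_l-\hat\sigma^2)u_l$, with the $l$th squared residual divided by $\ell_l$. The parameter $\lambda$ is dimensionless. We will take $\lambda=\kappa/\sqrt T$ with $\kappa=\kappa_T\to\infty$, for example $\kappa=\log T$.

## 5 CONSISTENCY ANALYSIS

We first show that the scaled residual of (4.4) is close to $\Pi$. This determines the number of directions. It also shows that, to leading order, the penalty shrinks the fit inside the signal subspace, which is why it does not bias the directions.

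Following the dual solution in this way is an idea of Duval and Peyré (2015). The limiting function $1-\|a^H\Pi\|^2$ is the MUSIC null spectrum (Schmidt 1986). Kunis *et al.* (2016) used such polynomials as certificates for positive measures.

### 5.1 Representation of the Solution

By strict convexity, the minimizer $Z$ is unique. Its optimality condition is

$$V:=\lambda^{-1}(Y-Z)\hat R^{-1}\in\mathcal C,\qquad\langle V,Z\rangle=\|Z\|_{\mathcal A}.\tag{5.1}$$

By (4.1), every direction of every solution is a zero of

$$g(\phi)=1-\|a(\phi)^HV\|^2\ \ge0 .$$

Put $D=V-\Pi$, $E=Y-R_0$ and $\varepsilon=\|\hat R-R\|$.

**Lemma 4.** *If $\sigma=1$ and $\varepsilon\le1/2$, then*

$$\|D\|+\sqrt{r/\lambda}\,\|\Pi D\|\le C\big(\varepsilon/\lambda+\sqrt{\lambda/r}\big),\qquad\|Z-R_0\|\le C\big(\varepsilon+\lambda+\lambda\|D\|\big).$$

*Proof.* Since $n<m$, Weyl's inequality gives $|\hat\sigma^2-1|\le\varepsilon$. Thus $\|E\|\le C\varepsilon$ and $\hat R\succeq I/2$. The second bound follows from

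$$Z=R_0+E-\lambda\Pi\hat R-\lambda D\hat R .$$

As $\Pi\in\mathcal C$, (5.1) gives $\langle D,Z\rangle\ge0$. Therefore

$$\tfrac\lambda2\|D\|^2-\langle D,R_0\rangle\le C\varepsilon\|D\|+C\lambda\|\Pi D\| .$$

Since $\|a_k^HV\|\le1$ and $a_k^H\Pi=a_k^H$,

$$-\langle D,R_0\rangle=\sum_kp_k\big(1-\operatorname{Re}a_k^HVa_k\big)\ge\tfrac12\sum_kp_k\|a_k^HD\|^2\ge\tfrac r2\|\Pi D\|^2 .$$

Young's inequality now gives $\lambda\|D\|^2+r\|\Pi D\|^2\le C(\varepsilon^2/\lambda+\lambda^2/r)$, which is the first bound. □

### 5.2 The Number of Sources

The point of the next lemma is that its constant does not depend on the separation.

**Lemma 5.** *There is $c>0$ such that, for every scene and every $V\in\mathcal C$ with $\|V-\Pi\|\le c$, the function $1-\|a^HV\|^2$ has at most $n$ distinct zeros.*

*Proof.* Otherwise there are scenes with a common $n$, and matrices $V_j\in\mathcal C$ with $\|V_j-\Pi_j\|\to0$, such that each $g_j=1-\|a^HV_j\|^2$ has at least $n+1$ distinct zeros. These zeros are at least double, because $g_j\ge0$.

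Pass to a subsequence along which the source angles converge, possibly to coinciding limits. By (3.3), the coefficients of $g_j$ converge to those of $b^2\tilde a^HG^{-1}\tilde a$, where $b$ and $G$ belong to the limit angles. The matrix $G$ is positive definite. The limit therefore has exactly $2n$ zeros on the circle, counted with multiplicity. By Hurwitz's theorem, $g_j$ has at most $2n$ for large $j$, a contradiction. □

**Theorem 2.** *There is $c>0$ with the following property. For any scene and any Hermitian matrix $\hat R$ with*

$$\|\hat R-R\|\le c\lambda\sigma^2,\qquad 0<\lambda\le cr/\sigma^2,$$

*problem (4.4) has a unique solution, and it has exactly $n$ directions.*

*Proof.* We have $\varepsilon\le c^2r\le c^2M\le1/2$ for small $c$. By Lemmas 4 and 5, $g$ has at most $n$ zeros. Lemma 4 also gives $\|Z-R_0\|<r$, so $\operatorname{rank}Z\ge n$ and every representation of $Z$ has at least $n$ directions. The directions are therefore exactly the zeros of $g$. Linear independence determines the rows $s_k$. □

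### 5.3 Accuracy of the Directions

We can now state the main result. The condition in part (b) compares the CRB with the separation, in the spirit of the resolution criterion of Smith (2005).

**Theorem 3.** *Fix $m$, $n$ and $M$, and let the scene depend on $T$ in any way. Let $\kappa\to\infty$, and solve (4.4) with $\lambda=\kappa/\sqrt T$.*

*(a) If $\kappa^3\max_k\beta_k\to0$, then with probability tending to one the solution is unique and has exactly $n$ directions.*

*(b) If in addition $\beta_k/\Delta_k\to0$ for every $k$, then these directions can be numbered so that, for every $k$,*

$$\frac{\hat\phi_k-\phi_k}{\beta_k}\longrightarrow\mathcal N(0,1)\quad\text{in distribution.}$$

*Proof.* All symbols $O$ and $o$ are understood in probability.

Since $\mathbb E\varepsilon^2=(\operatorname{tr}R)^2/T$, we have $\varepsilon/\lambda=O(1/\kappa)$. Lemma 2 gives $\lambda/r\asymp\kappa\max_k\beta_k=o(\kappa^{-2})$. Theorem 2 now proves (a). Moreover, Lemma 4 gives

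$$D=O(1/\kappa),\qquad\Pi D=o(1/\kappa),\qquad Z-R_0=O(\lambda).\tag{5.2}$$

We prove (b) in four steps, on the event in (a).

*Step 1: the estimated subspace.* Let $\hat\Pi$ and $\hat b$ be the projection and node function of the estimated angles. Choose the sign of $\hat b$ to minimize $\|\hat b-b\|$, and put $\hat B=B(\hat b)$. The two projections have equal rank and $\hat\Pi^\perp Z=0$, so

$$\|\hat\Pi-\Pi\|=\sqrt2\,\|\hat\Pi^\perp\Pi\|\le\sqrt2\,\|\hat\Pi^\perp(R_0-Z)\|/r=o(1/\kappa).$$

The node functions and their negatives, with coinciding angles allowed, form a compact set. On this set $BG^{-1}B^H$ is continuous. It determines the space $b\,\mathcal T_{m-n}$, hence the zeros of $b$ with their multiplicities, hence $b$ up to sign. By compactness, $\hat b-b=o(1)$ and $\hat B-B=o(1)$.

Put $K=G^{-1}B^HD=O(1/\kappa)$, so that $\Pi^\perp D=BK$. Then (5.2) gives

$$V=\hat\Pi+\hat BK+o(1/\kappa).\tag{5.3}$$

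Multiply $Y-Z=\lambda V\hat R$ on the left by $\hat B^H$, which annihilates both $Z$ and $\hat\Pi$. Since $\lambda/\kappa=T^{-1/2}$,

$$\hat B^HR_0+B^HE=\lambda GKR+o(T^{-1/2}).\tag{5.4}$$

Write $\hat b=\gamma b+\eta_\xi$. By (3.5), the identity $\hat B^HR_0=L_\xi$ holds exactly.

*Step 2: the normal equations.* Substituting (5.3) into $g$ gives

$$g=a^H\hat\Pi^\perp a-2\operatorname{Re}a^H\hat BKa+2\operatorname{Re}a^H\hat BK\hat\Pi^\perp a+a^HNa,\qquad N=o(1/\kappa).\tag{5.5}$$

The function $g$ has double zeros at the estimated angles, so it is divisible by $\hat b^2$. By (3.2) and (3.3), so are the first and third terms on the right. The second term is $-2\hat bu$, where

$$u=\operatorname{Re}\tilde a^HKa\in\mathcal T_{2m-n-1}.$$

Hence $\hat b\,(u-\hat bq)=o(1/\kappa)$ for some real $q\in\mathcal T_{2m-2n-1}$. By (3.1), $u-\hat bq=o(1/\kappa)$ and $q=O(1/\kappa)$. Since $\hat b-b=o(1)$, we conclude that

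$$u=bq+e,\qquad e\in\mathcal T_{2m-n-1},\quad\|e\|=o(1/\kappa).$$

The term $bq$ vanishes at the true angles. For every $\zeta\in\mathbb R^n$, (3.5) and (3.7) therefore give

$$|\langle L_\zeta,K\rangle|=\Big|\sum_kp_k\eta_\zeta(\phi_k)e(\phi_k)\Big|\le o(1/\kappa)\,\|L_\zeta\| .\tag{5.6}$$

The error is relative to $\|L_\zeta\|$, so it is unaffected by the conditioning of $J$. Since $\langle L_\zeta,GKR\rangle_*=\langle L_\zeta,K\rangle$, equations (5.4) and (5.6) yield

$$\langle L_\zeta,\ L_\xi+B^HE\rangle_*=o(T^{-1/2})\quad\text{uniformly for }\|L_\zeta\|_*=1 .\tag{5.7}$$

*Step 3: the limit law.* Fix $k$, and let $\zeta$ be the $k$th column of $J^{-1}$ divided by $\sqrt{(J^{-1})_{kk}}$. By (3.6), $\|L_\zeta\|_*=1$, and (5.7) becomes

$$\xi_k/\beta_k=-\sqrt{2T}\,\langle L_\zeta,B^HE\rangle_*+o(1).$$

In $E=\hat R-R_0-\hat\sigma^2I$, only $\hat R$ contributes, because $B^HR_0=0$ and $B^HR^{-1}L_\zeta^H=0$. Put $z(t)=R^{-1/2}x(t)$. Using $R^{1/2}B=B$, we find

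$$\langle L_\zeta,B^HE\rangle_*=\frac1T\sum_{t=1}^T\operatorname{Re}z(t)^HQz(t),\qquad Q=R^{-1/2}L_\zeta^HG^{-1}B^H .$$

Here $Q=\Pi Q\Pi^\perp$ and $\|Q\|=\|L_\zeta\|_*=1$. The vectors $\Pi z(t)$ and $\Pi^\perp z(t)$ are independent standard circular Gaussians on their subspaces. The summands are thus independent, with mean zero, variance $1/2$ and uniformly bounded fourth moments. Lyapunov's theorem for triangular arrays gives $\xi_k/\beta_k\to\mathcal N(0,1)$.

*Step 4: return to the angles.* For every $k$ we now have $\xi_k=O(\beta_k)=o(\Delta_k)$. Hence $\eta_\xi=o(1)$, and $\hat b-b=o(1)$ gives $\gamma=1+o(1)$. By Lemma 1, $\hat\phi_k-\phi_k=\xi_k(1+o(1))$, which proves (b). □

**Example.** Take $n\ge2$ sources with powers comparable to $\sigma^2$ and all mutual distances comparable to $\Delta$. By Lemma 2, $\beta_k$ is of order $T^{-1/2}\Delta^{-(2n-2)}$. With $\kappa=\log T$, both conditions of Theorem 3 hold as soon as

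$$\Delta\,T^{1/(4n-2)}\to\infty .$$

Two such sources are thus counted, and located with CRB accuracy, at any separation much larger than $T^{-1/6}$. The standard reduction fails below $\pi/(m-1)$, even with no noise and infinitely many snapshots.

### 5.4 Arbitrary Arrays

The ULA structure served to make the estimates uniform over scenes. For a fixed scene it is not needed.

**Theorem 4.** *Let $a$ be a twice continuously differentiable curve of unit vectors on a compact interval, spanning $\mathbb C^m$. Fix a scene with interior angles. Suppose that $a_1,\dots,a_n$ are independent, that $a(\phi)$ lies in their span only at the source angles, and that $\Pi^\perp a_k'\ne0$ for all $k$. If $\lambda=\kappa/\sqrt T$ with $\kappa\to\infty$ and $\kappa^3/\sqrt T\to0$, then both conclusions of Theorem 3 hold.*

*Proof.* Lemma 4 did not use the ULA structure, so (5.2) holds. Thus $g\to a^H\Pi^\perp a$ in $C^2$, in probability. The limit vanishes only at the sources, where its second derivative is $2\|\Pi^\perp a_k'\|^2>0$. With probability tending to one, the nonnegative function $g$ has at most one zero near each source and no others. The rank argument of Theorem 2 gives a unique solution, with directions $\hat\phi_k=\phi_k+\xi_k$ and $\xi=o(1)$.

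Now let the columns of $B$ be an orthonormal basis of the range of $\Pi^\perp$. Put $G=I$ and $\hat B=\hat\Pi^\perp B$, and define $L_\xi$ by the first expression in (3.5). The map $\xi\mapsto L_\xi$ is injective. Equations (3.6) and (5.3)–(5.5) hold as before.

Expanding $\hat B^Ha(\hat\phi_k)=0$ gives $\hat B^HR_0=L_\xi+o(\|\xi\|)$. Hence (5.4) implies $\xi=O(T^{-1/2})$. Differentiating (5.5) at $\hat\phi_k$ gives $\operatorname{Re}a_k'^HBKa_k=o(1/\kappa)$, which implies the bound in (5.6). So (5.7) holds, and Step 3 completes the proof. □

## 6 A RESOLUTION BOUND FOR ALL ESTIMATORS

We return to the ULA and show that the conditions of Theorem 3 belong to the problem itself. The constructions match moments, as in the deterministic bounds of Batenkov *et al.* (2021) and Liu and Zhang (2021).

Call two sequences of scenes *indistinguishable* if no test between them, based on $T$ snapshots, has both error probabilities tending to zero.

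**Theorem 5.** *Fix $m$, $n$ and $M$, and consider any sequence of scenes.*

*(a) If $\max_k\beta_k\not\to0$, it is indistinguishable from a sequence with fewer sources, possibly none.*

*(b) It is always indistinguishable from a sequence with $n$ sources in which source $k$ has moved by at most $\Delta_k/4$, and by an amount*

$$\asymp\ \beta_k\min\Big(1,\ \min_l\frac{\Delta_l}{\beta_l}\Big).$$

*In both cases the new sources are uncorrelated, the noise is unchanged, and the total power does not increase.*

*Proof.* Let $R^*$ be the covariance of the new scene. Both covariances will have eigenvalues in $[1,1+M]$, so the Kullback–Leibler divergence between the two samples is at most $CT\|R-R^*\|^2$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov 2009, Chapter 2). It therefore suffices to have $\|R-R^*\|=O(T^{-1/2})$ along a subsequence.

Put $\mu=\sum_kp_k\delta_{\phi_k}$ and $z=e^{i\phi}$. The entries of $mR_0$ are the moments $\int z^l\,d\mu$, $0\le l<m$, and their conjugates.

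(a) Let $\alpha$ be the smallest eigenvalue of the leading $n\times n$ block of $mR_0$. By interlacing, $\alpha\le mr$. Subtracting $\alpha I$ leaves a singular positive semidefinite Toeplitz matrix. By Carathéodory's theorem, it is the moment matrix of a positive measure $\mu^*$ with $n^*<n$ atoms.

Let $b_*$ be the node function of $\mu^*$. For trigonometric polynomials $F$ of degree below $n$, the integral $\int F\,d(\mu-\mu^*)$ equals $\alpha$ times the mean of $F$. In particular $\int b_*^2\,d\mu\le\alpha$.

For $0\le l<m$, divide $z^{l+n^*}$ by the polynomial $z^{n^*}b_*^2$, whose leading coefficient has modulus $4^{-n^*}$. This gives $z^l=b_*^2F_1+F_2$, where both $F_j$ have bounded coefficients and $F_2$ has trigonometric degree at most $n^*$. Hence $\|R-R^*\|\le C\alpha\le Cmr$. By Lemma 2, this is $O(T^{-1/2})$ along a subsequence.

(b) Take a small constant $\vartheta$ as in Lemma 1, and put

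$$\alpha=\vartheta\min\big(T^{-1/2},\ \min_l\rho_l\Delta_l\big),\qquad\xi_k=\alpha/\rho_k,\qquad F=b\,(b+\eta_\xi).$$

By Lemma 1, $F$ has $2n$ simple zeros, namely the $\phi_k$ and points $\phi_k^*=\phi_k+\xi_k(1+O(\vartheta))$. The two families alternate around the circle. By Lemma 2, the displacements have the stated size.

We have $F'(\phi_k)=-\xi_kb'(\phi_k)^2=-\alpha/(4p_k)$, so $F'(\phi_k^*)>0$. Let $\mu^*$ have mass $\alpha/(4F'(\phi_k^*))$ at $\phi_k^*$. Then

$$\int z^l\,d(\mu^*-\mu)=\frac\alpha4\sum_{F(\psi)=0}\frac{e^{il\psi}}{F'(\psi)} .$$

The leading coefficient $F_0$ of $z^nF$ has modulus $4^{-n}|1-\frac i2\sum_k\xi_k|\ge4^{-n}$. The sum above is $(iF_0)^{-1}$ times the divided difference of $z^{l+n-1}$ at the $2n$ points $e^{i\psi}$. It vanishes for $l=0$ and is bounded for $0\le l<m$. The total power is therefore unchanged, and $\|R-R^*\|\le C\alpha\le CT^{-1/2}$. □

Thus no method can count the sources reliably unless $\max_k\beta_k\to0$. No method can locate each of them to within $o(\Delta_k)$ unless all $\beta_k/\Delta_k\to0$. When these ratios do tend to zero, errors of order $\beta_k$ remain unavoidable. In each statement, a method is required to succeed on both of the indistinguishable sequences.

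## 7 CONCLUSION

We studied how the dimension reduction and the regularization parameter together determine the performance of the LASSO. We found that:

- For uncorrelated sources, the noiseless resolution limit comes from the reduction. Among powers of the singular values, only the square removes it.
- With a fixed ULA, uncorrelated Gaussian sources and bounded SNR, the choice $\lambda=\kappa/\sqrt T$ asymptotically gives both the exact model order and the stochastic CRB, under the two conditions of Theorem 3.
- Up to an arbitrarily slowly growing factor, these conditions are necessary for every estimator.
- An arbitrarily small imaginary correlation restores a resolution limit for every weighting of the singular vectors.

### 7.1 Suggestions for Future Work

- Some of our constants come from compactness. How do they depend on $m$, and what happens when the array grows with $T$?
- We make no claim about unbounded SNR or a fixed number of snapshots. What is the best reduction there?
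- Can a reduction that uses the array geometry extend Theorem 3 to correlated sources?
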